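# Convergence of the Nelder–Mead Simplex Sequence for Typical Continuous and Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** There are coercive polynomials on which the vertices of the Nelder–Mead simplex have no common limit. We ask whether this behavior is typical among objective functions. Our results hold in every dimension, for both the original and the ordered method with the standard coefficients. We first prove that the simplices stay bounded whenever the level set of the best initial vertex is bounded. For almost every continuous function, in the sense of prevalence, and almost every initial simplex, the simplex sequence converges to a single point if it is bounded. For a Baire-generic coercive continuous or coercive $L$-Lipschitz function, in the uniform metric, it converges to a single point from every nondegenerate rational initial simplex. Nothing is assumed about the steps taken. We do not claim that the limit is a minimizer.

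## 1. Introduction

The method of Nelder and Mead [1], which grew out of that of Spendley, Hext and Himsworth [2], treats the problem

$$f(x)\to\min\qquad(f:\mathbb R^n\to\mathbb R)$$

by moving a simplex according to comparisons of function values. Two basic questions about it, taken from a list of Wright (see [3,4]), are the following:

(a) Must the values at the vertices have a common limit?

(b) Must the vertices themselves have a common limit?

The known positive results either concern low dimensions or assume something about the steps. For strictly convex functions with bounded level sets, Lagarias, Reeds, Wright and Wright [5] proved convergence to the minimizer when $n=1$. When $n=2$, they proved (a) and showed that the diameters tend to zero. Lagarias, Poonen and Wright [6] treated the planar method without expansions. Kelley [7] allows any $n$ but assumes sufficient decrease. Galántai [4,8,9] writes the simplex sequence as an infinite matrix product and proves (b) when a large enough share of its blocks are contractions.

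In general, both answers are negative. The following example is of the kind surveyed in [4]. For $n\ge2$, let $f(y,s)=s^2+(\|y\|^2-1)^2$ on $\mathbb R^{n-1}\times\mathbb R$. Let $n$ vertices form a regular simplex inscribed in the unit sphere of the hyperplane $s=0$, and let the last vertex be $(0,1)$. Every iteration is an inside contraction of the last vertex. The limit simplex has positive diameter, and the limit values are $0$ and $1$.

Galántai [4] nevertheless argues that the method strongly tends to converge to one point, and he supports this by counting contracting matrix products. As he notes, it is difficult to say which products a given function selects. We therefore ask a different question: *does the tendency hold if one counts functions instead of products?*

It does, in the sense of measure and in the sense of category. We prove the following for all $n$ and for both versions of the method studied in [4].

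- If the level set of the best initial vertex is bounded, then the simplices are bounded. No regularity of $f$ is needed (Theorem 1).
- For a prevalent set of continuous functions and almost every initial simplex, the simplex sequence converges to a point if it is bounded. The rate is almost linear in the number of distinct points evaluated (Theorem 3).
- For a generic coercive continuous or coercive $L$-Lipschitz function, the sequence converges to a point from a residual set of initial simplices. This set contains all nondegenerate rational ones (Theorem 4).

Thus (a) and (b) typically have positive answers. We know of no earlier result of this kind. The closest work besides [4,8,9] is that of Barton and Ivey [10], who studied premature contraction of the simplex under noise. McKinnon's example [11] shows that stationarity of the limit is a separate matter.

Section 2 fixes the notation. Section 3 controls the size of the simplices. As a by-product, it proves for all $n$ a norm assumption that was verified in [4,8] for $n\le10$. Section 4 deals with points that are evaluated more than once. Sections 5 and 6 contain the convergence theorems, and Section 7 lists open questions.

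## 2. The Two Algorithms and Their Runs

The norm is Euclidean unless indicated otherwise, and $\mathbb B(z,r)$ is a closed ball. A function is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$.

Let $S=[x_1,\dots,x_{n+1}]$ be the current simplex. Choose a best vertex $x_\ell$ and a worst vertex $x_h$, with values $f_\ell$ and $f_h$, and put

$$f_m=\max_{i\ne h}f(x_i),\qquad x_c=\frac1n\sum_{i\ne h}x_i,\qquad d=x_c-x_h,\qquad x(\alpha)=x_c+\alpha d .$$

The trial points $x_r,x_e,x_{oc},x_{ic}$ correspond to $\alpha=1,2,\frac12,-\frac12$. Their values are $f_r,f_e,f_{oc},f_{ic}$. An iteration evaluates $x_r$ and continues as follows.

1. If $f_\ell\le f_r<f_m$, accept $x_r$.
2. If $f_r<f_\ell$, evaluate $x_e$. Accept it if $f_e<f_r$ (an *expansion*), and otherwise accept $x_r$.
3. If $f_m\le f_r<f_h$, evaluate $x_{oc}$. Accept it if $f_{oc}\le f_r$ (a *contraction*), and otherwise shrink.
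4. If $f_r\ge f_h$, evaluate $x_{ic}$. Accept it if $f_{ic}<f_h$ (a *contraction*), and otherwise shrink.

An accepted point replaces $x_h$. A *shrink* replaces each $x_i$ with $i\ne\ell$ by $(x_i+x_\ell)/2$ and evaluates these points in the order of their indices.

The original method leaves the choice of $\ell$ and $h$ open when values tie. The ordered method of [5] sorts the vertices and fixes this choice. A *run* is any sequence $S^{(0)},S^{(1)},\dots$ obtained from the rules, with any choices and any ordering of the vertices. This covers both methods. A run *converges to a point* if all its vertices $x_i^{(k)}$ tend to the same $\hat x$.

An iteration is a *record* if it strictly lowers the best value. The rules give three facts.

- **(F1)** An accepted point has a strictly smaller value than the vertex it replaces.
- **(F2)** After each iteration, the best vertex has the least value evaluated so far.
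- **(F3)** In an expansion, $f_e<f_r<f_\ell$ and $x_e-x_r=d$.

Let $H_k,R_k,E_k,C_k$ be the numbers of shrinks, records, expansions and contractions among the first $k$ iterations. By (F3), $E_k\le R_k$.

## 3. Size and Boundedness of the Simplices

Let $\bar x$ be the mean of all $n+1$ vertices, and define

$$V(S)=\sum_{i=1}^{n+1}\|x_i-\bar x\|^2,\qquad V_k=V(S^{(k)}).$$

Then $(\operatorname{diam}S)^2\le2V(S)$, and $V(S)\le\sum_i\|x_i-z\|^2$ for every $z$. Every point evaluated in an iteration lies within $3\operatorname{diam}S$ of each vertex of $S$.

**Lemma 1.** *Replacing $x_h$ by $x(\alpha)$ changes $V$ by $\frac{n}{n+1}(\alpha^2-1)\|d\|^2$. A shrink divides $V$ by $4$. Hence only expansions increase $V$, and*

$$V_k\le4^{E_k-H_k}V_0. \tag{1}$$

**Proof.** Since $\bar x-x_c=-d/(n+1)$, we have

$$V(S)=\sum_{i\ne h}\|x_i-x_c\|^2+\frac n{n+1}\|d\|^2 .$$

The replacement multiplies the last term by $\alpha^2\le4$ and leaves the sum unchanged. A shrink is a homothety of ratio $1/2$. □

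The case $\alpha=1$ is the affine form of the fact, used in [2], that reflection takes a regular simplex to a congruent one.

**Lemma 2.** *If $H_k\to\infty$ and $R_k\le H_k/2$ for all large $k$, then the run converges to a point $\hat x$, and $\max_i\|x_i^{(k)}-\hat x\|=O(2^{-H_k/3})$.*

**Proof.** Put $p_k=H_k+R_k$. For large $k$ we have $H_k-E_k\ge p_k/3$, so (1) gives $\operatorname{diam}S^{(k)}=O(2^{-p_k/3})$. By (F1), an iteration that is neither a shrink nor a record keeps every best vertex. Thus the simplices with $p_k=p$ have a common vertex, and their union has diameter $O(2^{-p/3})$. Consecutive simplices always share a vertex. Summing over $p\ge p_k$ shows that the union of all simplices from the $k$th on has diameter $O(2^{-p_k/3})$. □

**Corollary 1.** *If a run meets at most $M$ different function values, then it converges to a point, with error $O(2^{-k/(3(n+1)M)})$.*

**Proof.** There are fewer than $M$ records. Rank the values from $1$ to $M$. By (F1), each nonshrink iteration lowers the sum of the ranks of the vertices. Hence any $(n+1)M$ consecutive iterations contain a shrink, and Lemma 2 applies. □

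A shrink may raise function values, so the simplices need not stay in the initial level set. They cannot, however, move far from it.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be arbitrary. Assume that $K=\{x:f(x)\le f_\ell^{(0)}\}$ has finite diameter $\delta$. Then every run satisfies*

$$V_k\le V_0+4(n+1)\delta^2\qquad(k\ge0).$$

*In particular, all vertices stay within $(2V_0+8(n+1)\delta^2)^{1/2}$ of $K$.*

**Proof.** Let $q_k$ be the number of vertices of $S^{(k)}$ in $K$. By (F2), $q_k\ge1$. We prove by induction that

$$V_k\le V_0+(n+1+3q_k)\delta^2 .$$

If $q_{k+1}=n+1$, then $V_{k+1}\le(n+1)\delta^2$. Otherwise, there are three cases.

- An accepted reflection or contraction does not increase $V$, and by (F1) it does not decrease $q$.
- In an expansion, $x_r$ and $x_e$ lie in $K$. By (F3), $\|d\|\le\delta$, so $V$ grows by at most $3\delta^2$. Also $x_h\notin K$, since otherwise all vertices would lie in $K$. Thus $q$ grows by one.
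- After a shrink, $V_{k+1}=V_k/4\le V_0/4+(n+1)\delta^2$.

In each case the inequality is preserved. □

The local form of Theorem 1 is an analogue of the capture theorem for gradient methods [12]. Put $\kappa=19\sqrt{n+1}$.

**Corollary 2.** *Assume that the vertices of $S^{(k)}$ lie in $\mathbb B(z,r)$, and that $f(x)>f_\ell^{(k)}$ whenever $r<\|x-z\|\le\kappa r$. Then all later vertices lie in $\mathbb B(z,\kappa r)$.*

**Proof.** Redefine $f$ as $f_\ell^{(k)}+1$ outside $\mathbb B(z,\kappa r)$, and start from $S^{(k)}$. Theorem 1 applies with $\delta\le2r$ and gives $V\le17(n+1)r^2$ at all later times. Hence the diameters are below $6\sqrt{n+1}\,r$. The best vertex stays in $\mathbb B(z,r)$, so every evaluated point lies in $\mathbb B(z,\kappa r)$. The redefinition therefore has no effect on the runs. □

In particular, a run started close enough to a strict local minimizer of a continuous function stays in any prescribed neighborhood of it.

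**Remark 1.** In the ordered method, each iteration multiplies $S$ on the right by a matrix. Let $\mathcal M$ consist of the matrices of the shrinks and of the contractions that insert the new vertex in position 1 or 2. Assumption (A) of [4] asks for a norm on row vectors modulo constants in which all members of $\mathcal M$ are strict contractions. It holds for every $n$.

Indeed, Lemma 1 applies to a single row $z$, so no member of $\mathcal M$ increases $|z|=V(z)^{1/2}$. Suppose that a product of $n$ members preserves $|z|>0$. Then it contains no shrink, and $d=0$ at every step. The entries $z_{n+1},\dots,z_2$ reach the last position in turn, so they all equal the mean. This contradicts $|z|>0$. It follows that $\sum_{i=0}^{n-1}\max_{W\in\mathcal M^i}|zW|$ is a norm with the required property.

## 4. Repeated Evaluations

A run may evaluate the same point several times. For $n=2$, for example, reflections move on a lattice. A random function supplies no new randomness at such a point, so we need to limit the effect of repetitions.

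List the distinct evaluated points as $y_1,y_2,\dots$ in the order of first evaluation, starting with the initial vertices. Let $N_k$ be their number after $k$ iterations. Call a nonshrink iteration *fresh* if its accepted point is first evaluated in that iteration. Let $F_k$ be the number of fresh iterations among the first $k$.

The next proof uses the denominators of barycentric coordinates, in the spirit of Świerczkowski's proof that chains of regular tetrahedra cannot close [13].

**Lemma 3.** *Let $S^{(0)}$ be nondegenerate. There are constants $A=A(n)\geq 1$ and $c_0=c_0(S^{(0)})>0$ such that, for every $f$ and every run,*

*(i) $N_k\to\infty$;*

*(ii) $\|y_t-y_s\|_\infty\ge c_0(2n)^{-t}$ for $s<t$;*

*(iii) $N_k\le A(1+F_k+H_k)$.*

**Proof.** We use barycentric coordinates with respect to $S^{(0)}$. Let $B_k$ be the matrix of coordinates of $S^{(k)}$. Accepting $x(\alpha)$ multiplies the volume by $|\alpha|$, and a shrink multiplies it by $2^{-n}$ (see [5]). Hence

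$$|\det B_k|=2^{E_k-C_k-nH_k}. \tag{2}$$

(i) If $N_k$ were bounded, Corollary 1 would give $\operatorname{diam}S^{(k)}\to0$. This is impossible for nondegenerate simplices with vertices in a finite set.

(ii) Each new point is a combination of earlier points with coefficients in $(2n)^{-1}\mathbb Z$. Thus the coordinates of $y_1,\dots,y_t$ lie in $(2n)^{-t}\mathbb Z$.

(iii) Let $2^\beta$ be the largest power of $2$ dividing $2n$. Let $\nu_k\ge0$ be the least integer such that all coordinates of $y_1,\dots,y_{N_k}$, multiplied by $2^{\nu_k}$, have odd denominators. An iteration raises $\nu_k$ by at most $\beta$.

Consider a nonshrink iteration that is not fresh. By (F2), it does not use rule 2. If it uses rule 1, it evaluates no new point. If it is a contraction, only $x_r$ can be new, and

$$x_r=x_h+4(x_{ic}-x_h)=x_h+\tfrac43(x_{oc}-x_h).$$

The coefficients $4$ and $4/3$ have odd denominators, so $\nu_k$ does not change. Therefore $\nu_k\le\beta(F_k+H_k)$.

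The number $2^{(n+1)\nu_k}\det B_k$ has an odd denominator, and $E_k\le F_k$. Hence (2) gives

$$C_k\le F_k+(n+1)\beta(F_k+H_k).$$

An iteration evaluates at most $n+2$ points, so $N_k\le n+1+(n+2)(F_k+H_k)+C_k$. This proves (iii). □

## 5. Convergence for Almost Every Continuous Function

We first show that a little unpredictability in each new value forces convergence. The amount may tend to zero.

We use Lévy's extension of the Borel–Cantelli lemma ([14], Theorem 12.15). Let the events $X_t$ be adapted to a filtration $(\mathcal G_t)$, and put $p_t=P(X_t\mid\mathcal G_{t-1})$. Almost surely, either $\sum p_t<\infty$ and only finitely many $X_t$ occur, or $\sum p_t=\infty$ and $\sum_{s\le t}1_{X_s}\sim\sum_{s\le t}p_s$. In both cases,

$$\sum_{s\le t}1_{X_s}\le2\sum_{s\le t}p_s+O(1). \tag{3}$$

**Theorem 2.** *Run the method on a random function $g$ from a fixed nondegenerate simplex, choosing $\ell$ and $h$ by a fixed comparison-based rule. Let $\Lambda_t\ge1$ be a nondecreasing sequence with $\Lambda_t=o(t^{1/3})$. Assume that, for all large $t$, the conditional law of $g(y_t)$ given $g(y_1),\dots,g(y_{t-1})$ has a density bounded by $\Lambda_t$. Then, almost surely on the event that the sequence $g(y_t)$ is bounded, the run converges to a point $\hat x$, and*

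$$\max_i\|x_i^{(k)}-\hat x\|=O\big(\exp(-cN_k/\Lambda_{N_k})\big)$$

*for some random $c>0$.*

**Proof.** Let $b_t$ and $w_t$ be the best and worst vertex values at the start of the iteration that first evaluates $y_t$. They are determined by $g(y_1),\dots,g(y_{t-1})$. Define the nonincreasing sequences

$$\eta_t=\frac1{8A\Lambda_t},\qquad\zeta_t=(t\Lambda_t)^{-1/2}$$

and, for $t>n+1$, the events

$$X_t=\{w_t-\eta_t\le g(y_t)<w_t\},\qquad Y_t=\{b_t-\zeta_t\le g(y_t)<b_t\}.$$

For large $t$, their conditional probabilities are at most $1/(8A)$ and $(\Lambda_t/t)^{1/2}$, respectively. By (3), almost surely and for all large $t$,

$$\sum_{s\le t}1_{X_s}\le\frac t{2A},\qquad\sum_{s\le t}1_{Y_s}=O\big((t\Lambda_t)^{1/2}\big). \tag{4}$$

Fix an outcome for which (4) holds and all evaluated values lie in an interval of finite length $\Omega$. Let $k$ be large and put $t=N_k$, which is also large by Lemma 3(i).

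We first bound the number of records. By (F2), the new best vertex of a record is a point $y_s$ first evaluated in that iteration. Unless $Y_s$ occurs, the best value falls by more than $\zeta_s\ge\zeta_t$. Hence

$$R_k\le\Omega/\zeta_t+\sum_{s\le t}1_{Y_s}=O\big((t\Lambda_t)^{1/2}\big). \tag{5}$$

Next we bound the number of shrinks from below. A fresh iteration that accepts $y_s$ lowers the sum of the vertex values by more than $\eta_t$, unless $X_s$ occurs. Along any sequence of nonshrink iterations, this sum decreases, and its total decrease is at most $(n+1)\Omega$. Thus

$$F_k\le\frac t{2A}+\frac{(n+1)\Omega(H_k+1)}{\eta_t}.$$

Combining this with Lemma 3(iii) gives

$$\frac t{2A}\le(H_k+1)\big(1+8A(n+1)\Omega\Lambda_t\big).$$

So $H_k\ge c't/\Lambda_t$ for some $c'>0$ and all large $k$. By (5), $R_k/H_k=O(\Lambda_t^{3/2}t^{-1/2})\to0$. Lemma 2 completes the proof. □

We now realize the hypothesis of Theorem 2 with continuous functions. Give $C(\mathbb R^n)$ the topology of locally uniform convergence.

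**Definition 1** (Hunt, Sauer and Yorke [15]). *A Borel set $\mathcal P\subset C(\mathbb R^n)$ is prevalent if there is a random function $u$, whose law has compact support, such that $f+u\in\mathcal P$ almost surely for every $f\in C(\mathbb R^n)$. Supersets of such sets are also called prevalent.*

**Theorem 3.** *Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. The continuous functions with the following property form a prevalent set.*

> **(P)** *For Lebesgue-almost every $S^{(0)}$, the run is unique up to the order of the vertices. If it is bounded, then it converges to a point $\hat x$, and for some $c>0$,*
> $$\max_i\|x_i^{(k)}-\hat x\|=O\big(\exp(-cN_k/\psi(N_k))\big).$$

*More precisely, there is a random continuous $u:\mathbb R^n\to[0,1]$ such that, for every continuous $f$ and every $\varepsilon>0$, the function $f+\varepsilon u$ has property (P) almost surely. If $f$ is coercive, all runs on $f+\varepsilon u$ are bounded.*

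**Proof.** The last assertion follows from Theorem 1. Replacing $f$ by $f/\varepsilon$, we may take $\varepsilon=1$. Decreasing $\psi$ strengthens the claim, so we may assume $\psi(t)\le t^{1/4}$.

Choose integers $t_0<t_1<\cdots$ with $\psi(t_{j-1})\ge2^j$, and put $\delta_j=(2n)^{-2t_j}$. Let $\tau(a_1,\dots,a_n)=\prod_i\max(0,1-|a_i|)$. The integer translates of $\tau$ sum to one. With independent variables $\xi_{j,p}$ uniform on $[0,1]$, define

$$u(x)=\sum_{j\ge1}2^{-j}\sum_{p\in\mathbb Z^n}\xi_{j,p}\,\tau(x/\delta_j-p).$$

This function is continuous and takes values in $[0,1]$. It depends continuously on $(\xi_{j,p})$ in the product topology, so its law has compact support.

Put $g=f+u$. For each $x$ and $j$, some $\xi_{j,p}$ enters $g(x)$ with coefficient at least $2^{-j-n}$. This variable does not enter $g(x')$ if $\|x-x'\|_\infty\ge2\delta_j$.

Fix a nondegenerate $S^{(0)}$. By the last observation, $g$ is almost surely injective on the countable set of points with rational barycentric coordinates. The run is then unique up to the order of the vertices. For definiteness, use the original method with least-index choices.

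Let $t_{j-1}<t\le t_j$, with $j$ so large that $c_0(2n)^{-t_j}\ge2\delta_j$. Fix one of the countably many possible values $(z_1,\dots,z_t)$ of $(y_1,\dots,y_t)$. Whether it occurs is determined by $g(z_1),\dots,g(z_{t-1})$. By Lemma 3(ii), some $\xi_{j,p}$ enters none of these values but enters $g(z_t)$ with coefficient at least $2^{-j-n}$. Given all the other variables, $g(z_t)$ is therefore uniform on an interval of length at least $2^{-j-n}$.

Hence the conditional density of $g(y_t)$, given the earlier values, is at most $2^{n+j}\le2^n\psi(t)$. A bounded run meets bounded values because $g$ is continuous. Theorem 2, with $\Lambda_t=2^n\psi(t)$, now gives the conclusion of (P) almost surely for this $S^{(0)}$.

Finally, consider the pairs $(g,S^{(0)})$ for which the injectivity above holds and the run is either unbounded or convergent at the stated rate. They form a Borel set, since each $S^{(k)}$ and $N_k$ is a Borel function of the pair. By Fubini's theorem, the functions whose section has full Lebesgue measure form a Borel set, and this set contains $f+u$ almost surely. □

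## 6. Convergence for Generic Continuous and Lipschitz Functions

The perturbation used above is not Lipschitz. To treat Lipschitz functions, we flatten short intervals of values instead, which does not increase the Lipschitz constant.

**Definition 2.** *A flattening of cost $\varepsilon$ is a map $\varphi(t)=t-|I\cap(-\infty,t]|$, where $I$ is a finite union of compact intervals of total length $\varepsilon$. The seniority run of $g$ follows the rules of Section 2, but ranks the points $y_t$ lexicographically by the pairs $(g(y_t),t)$.*

A flattening is nondecreasing and $1$-Lipschitz, and $t-\varepsilon\le\varphi(t)\le t$. A composition of flattenings is a flattening, and the costs add.

Consider a finite part of a seniority run, with points $y_1,\dots,y_T$. It is part of an ordinary run on $g+\mu v$, where $v(y_t)=t$, $v=T+1$ elsewhere, and $\mu>0$ is small. So (F1)–(F3) hold in terms of the ranking, and Lemma 1 applies.

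Now let $f$ be continuous and coercive, and put $K_0=\{x:f(x)\le f_h^{(0)}\}$. Suppose that $g=\varphi\circ f$ with $\varphi$ nondecreasing. At a point outside $K_0$, the function $g+\mu v$ is larger than at every initial vertex. Theorem 1 therefore gives a number $\bar V$ and a closed ball $D$, depending only on $K_0$ and $S^{(0)}$, such that in every such seniority run

$$V_k\le\bar V,\qquad\text{and }K_0\text{ and all evaluated points lie in the interior of }D. \tag{6}$$

**Lemma 4.** *Let $f$ be continuous and coercive, let $S^{(0)}$ be nondegenerate, and let $\varepsilon,r>0$. There is a flattening $\varphi$ of cost at most $\varepsilon$ such that the seniority run of $\varphi\circ f$ reaches a simplex of diameter less than $r$.*

**Proof.** We follow the run, starting with $g=f$, and flatten $g$ as we go.

*Step 1: Attaching a point.* A *level* is a maximal set of evaluated points with equal values. Suppose that $y$ is evaluated for the first time and that some earlier value is at least $g(y)$. Let $a$ be the least such value, and call $a-g(y)$ the *gap* of $y$. To *attach* $y$ is to compose $g$ with the flattening of $[g(y),a]$.

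This costs the gap and puts $y$ last in an existing level. No earlier value lies in $[g(y),a)$. Hence the earlier levels and their order are unchanged, and so is the past of the run. Attaching never raises a value and preserves $g\ge\min f$. By (6), all evaluated values stay in a fixed interval of length $\Omega=\max_Df-\min f$.

*Step 2: A threshold rule.* Suppose that certain new points are declared *candidates*. Fix $M\ge2$ and $\gamma>0$, and divide the iterations into *phases* as follows. The $i$th candidate of a phase is attached if its gap is at most $\gamma M^i$. Otherwise it is *refused*. The rule then does nothing more in the current iteration, and the next iteration starts a new phase.

A phase that refuses its $i$th candidate costs at most $2\gamma M^{i-1}$, which is less than $2/M$ times the refused gap. Suppose that there are numbers $G$ and $J$, independent of $M$ and $\gamma$, such that

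- (α) the gaps refused in all phases before the current one add up to at most $G$;
- (β) no phase attaches more than $J$ candidates.

Then there are finitely many phases, and the total cost is at most $2G/M+2\gamma M^J$. Choosing first $M$ and then $\gamma$, we can meet any positive budget.

*Step 3: The construction.* We use two threshold rules together. The *outer* rule has budget $\varepsilon/2$. Its candidates are the new points whose value is below all earlier values. An iteration is a record exactly when the outer rule refuses a candidate, and after such a refusal we attach nothing more in that iteration.

Fix $Q\geq 1$ with $2\cdot4^{-Q}\bar V<r^2$. We stop as soon as one outer phase contains $Q$ shrinks. That phase contains no expansion, so Lemma 1 shows that the final diameter is less than $r$.

Divide each outer phase into *stretches*, each ending with its first shrink or record. For the $j$th stretch of the whole construction, start a new *inner* rule with budget $2^{-j-1}\varepsilon$. Its candidates are the new points $x_r,x_{oc},x_{ic}$ whose value lies between the least earlier value and the worst vertex value, inclusive.

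It remains to check (α) and (β) for both rules, and to check that all phases are finite.

*Step 4: The inner rule.* Suppose that a candidate is refused in an iteration that does not end the stretch. Its value is below the worst vertex value by at least its gap. By rules 1, 3 and 4, the accepted point ranks no worse than this candidate. So the sum of the vertex values falls by at least the gap. This gives (α) with $G=(n+1)\Omega$.

Let $N$ be the number of points evaluated before the stretch, and put $N'=N+n+1$. Within the stretch, the rank of the worst vertex strictly improves. A point first evaluated in the stretch that is not a vertex at the start of a later iteration of the stretch is a discarded worst vertex or a rejected reflection point. In either case it ranks behind the current worst vertex. Hence, at the start of each iteration of the stretch, at most $N'$ evaluated points rank no worse than the worst vertex.

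Before the last iteration of an inner phase, every candidate of either rule is attached. So no level is created below that of the worst vertex, and the worst vertex passes through at most $N'$ levels during the phase. It spends at most $N'$ iterations in each level, since newcomers to that level rank behind it. Thus an inner phase has at most $N'^2$ iterations, and (β) holds with $J=2N'^2$. By Step 2, the stretch is finite and meets its budget.

*Step 5: The outer rule.* A refusal lowers the least value by the gap, so (α) holds with $G=\Omega$. An outer phase has at most $Q$ stretches, so it is finite by Step 4.

Every attached outer candidate joins the lowest level. At the start of an outer phase this level has at most $n+2$ points. Indeed, they are initial vertices, or they were all first evaluated in the preceding iteration. Suppose that the level has $Z$ points at the start of a stretch, and consider the iterations of the stretch other than the last.

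While the worst vertex is above the lowest level, an iteration that adds a point to this level also accepts a point of this level. This increases the number of vertices in it. So there are at most $n$ such iterations, and they add at most $2n$ points.

Once the worst vertex is in the lowest level, newcomers rank behind it. There are then at most $Z+2n$ further iterations, each adding at most two points.

The last iteration adds at most $n+2$ points. Hence the level grows to at most $3Z+9n$ points during the stretch. Iterating this bound $Q$ times gives (β), with $J$ depending only on $n$ and $Q$.

The construction therefore stops after finitely many iterations, at total cost at most $\varepsilon$. □

For $0<L<\infty$, let $\mathcal F_L$ be the set of coercive $L$-Lipschitz functions on $\mathbb R^n$. Let $\mathcal F_\infty$ be the set of coercive continuous functions. Each of these spaces is complete in the metric $\min(1,\sup|f-g|)$.

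**Theorem 4.** *Let $0<L\le\infty$. For every $f$ in a residual subset of $\mathcal F_L$, there is a dense $G_\delta$ set of initial simplices from which every run converges to a point. This set contains all nondegenerate simplices with rational entries.*

**Proof.** For $\rho>0$, let $U_\rho$ consist of the pairs $(f,S^{(0)})$, with $f\in\mathcal F_L$ and $S^{(0)}$ nondegenerate, for which there are $k$, $z$ and $0<r\le\rho$ such that

(i) distinct points evaluated up to the end of the first $k$ iterations have distinct values;

(ii) the vertices of $S^{(k)}$ lie in the interior of $\mathbb B(z,r)$;

(iii) $f(x)>f_\ell^{(k)}$ whenever $r\le\|x-z\|\le\kappa r$.

By (i), a small change of the pair preserves every comparison in these iterations, and so preserves the barycentric coordinates of the evaluated points. It also preserves (ii) and (iii). Hence $U_\rho$ is open. If a pair lies in $U_{1/j}$ for every $j$, Corollary 2 shows that every run converges to a point.

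Fix a nondegenerate $S^{(0)}$ and $\rho>0$. We show that $\{f:(f,S^{(0)})\in U_\rho\}$ is dense. Let $f\in\mathcal F_L$ and $\varepsilon>0$, and let $D$ be the ball in (6).

If $L<\infty$, we first compose $f$ with an increasing piecewise linear map, of slope slightly less than one on $f(D)$ and slope one elsewhere. This changes $f$ by at most $\varepsilon$ and does not change $K_0$ or $D$. So we may assume that the Lipschitz constant of $f$ on $D$ is less than $L$.

Choose a finite $L'>0$, equal to $L$ if $L<\infty$, such that

$$|f(x)-f(x')|\le\varepsilon+L'\|x-x'\|\qquad(x,x'\in D). \tag{7}$$

Choose $0<r\le\rho$ with $2L'\kappa r\le\varepsilon$. Lemma 4 gives $g=\varphi\circ f$, within $\varepsilon$ of $f$, whose seniority run has $\operatorname{diam}S^{(k)}<r$ for some $k$. Since $\varphi$ is $1$-Lipschitz, $g$ inherits (7) and the Lipschitz bounds of $f$.

Next we remove the ties. Take a Lipschitz function $v\ge0$, supported in $D$, with $v(y_t)=t$ for $t\le N_k$. For small $\mu>0$, the function $g_1=g+\mu v$ lies in $\mathcal F_L$ and is within $\varepsilon$ of $g$. Its ordinary run begins with the same $k$ iterations and satisfies (i). Let $z$ be the best vertex of $S^{(k)}$, and put $b=g_1(z)$. Then (ii) holds. By (F2), every other evaluated point has value greater than $b$.

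Finally we arrange (iii). Choose $0<\mu'\le L'$ so small that $b+\mu'\kappa r$ is below all these other values. Put

$$\theta(x)=b+\mu'\min(\|x-z\|,\kappa r)-L'\max(\|x-z\|-\kappa r,0),\qquad g_2=\max(g_1,\theta).$$

Then $g_2\in\mathcal F_L$, it agrees with $g_1$ at the evaluated points, and it satisfies (iii). Thus $(g_2,S^{(0)})\in U_\rho$.

To estimate the last change, note that $\theta(x)\le b+\varepsilon-L'\|x-z\|$. On $D$, inequality (7) for $g$ gives $g_1(x)\ge b-2\varepsilon-L'\|x-z\|$. A point outside $D$ is outside $K_0$, so there $g_1(x)\ge g(z)\ge b-\varepsilon$. Hence $0\le g_2-g_1\le3\varepsilon$, and $g_2$ is within $6\varepsilon$ of the original function. This proves density.

Now intersect the open dense sets $\{f:(f,S^{(0)})\in U_{1/j}\}$ over all $j$ and all nondegenerate rational $S^{(0)}$. The intersection is residual. For $f$ in it, each set $\{S^{(0)}:(f,S^{(0)})\in U_{1/j}\}$ is open and contains every nondegenerate rational simplex. The intersection of these sets over $j$ is the required dense $G_\delta$ set. □

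## 7. Conclusions and Open Questions

The tendency of the simplex sequence to converge to a point, suggested in [4] by counting matrix products, holds for typical problems in the senses of Theorems 3 and 4. The reason is that shrinks outnumber records, while reflections and contractions never increase $V$.

The counterexamples to (a) and (b) on continuous coercive functions are therefore sensitive to small errors in the values. An arbitrarily small random continuous perturbation removes them for almost every initial simplex. Rounding the values down to multiples of any fixed $\varepsilon>0$ removes them for every initial simplex, by Theorem 1 and Corollary 1.

These results locate no minimizer, and Theorems 3 and 4 say nothing about any particular smooth function. We leave three questions open.

1. Does the run typically converge to a point for a generic coercive function in the $C^1$ topology? Our flattenings are not small in that topology.
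2. Does Theorem 4 hold for Lebesgue-almost every initial simplex?
3. Can $\psi$ be taken constant in Theorem 3?
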